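# Estimating the least period of a stationary environment from one random walk trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe one trajectory of a nearest neighbor random walk on $\mathbb Z$ in an unknown environment with values in $(0,1)$. We construct an estimator which, for every stationary environment, converges almost surely to the least period, taken to be infinite when there is none. No ergodicity, ellipticity or moment condition is needed, so the ballistic, sub-ballistic and recurrent cases are all covered. The estimator equals infinity from some time on if the environment is ergodic and its spectral measure charges the non-Liouville irrationals, for instance if it has positive entropy. More generally, periodic environments can be told apart from all ergodic ones whose spectral measure charges a given Borel set of irrationals if and only if countably many compact sets of irrationals cover that set. Finally, consider the deterministic environments whose root mean square distance from each wrong period, over the first $N$ sites on each side of the origin, is at least of order $\sigma_N$, with $\sigma$ nonincreasing. Consistent estimation on this class is possible if and only if $\sum_N\sigma_N^4=\infty$.

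**Keywords:** Random walks, random environments, least period, spectral measure, discernibility

## 1 Introduction

Does the path of a random walk in random environment (RWRE) reveal whether the environment repeats itself, and with what period? This question was raised by Rémillard and Vaillancourt (2019). We show that the least period can be recovered in the limit for every stationary environment, and we give two exact boundaries for what a path can reveal beyond that.

An environment is a sequence $\alpha\in(0,1)^{\mathbb Z}$. Under the quenched law $\mathbb P^\alpha$, the walk $X$ is the Markov chain with $X_0=0$ and

$$\mathbb P^\alpha(X_{t+1}=x+1\mid X_t=x)=\alpha(x)=1-\mathbb P^\alpha(X_{t+1}=x-1\mid X_t=x).\tag{1}$$

When $\alpha$ has law $\mu$, the annealed law is $\mathbb P_\mu=\int\mathbb P^\alpha\,\mu(d\alpha)$, and $\mathbb E$ denotes integration with respect to $\mu$. The shift is $(T\alpha)(x)=\alpha(x+1)$. We call $\mu$ stationary if $T$ preserves it, and ergodic if $T$ is also ergodic. Let $\mathcal P_d$ be the set of environments with $T^d\alpha=\alpha$. The least period is $\operatorname{per}(\alpha)=\min\{d\ge1:\alpha\in\mathcal P_d\}$, with $\min\emptyset=\infty$.

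Most statistical work on RWRE concerns the law of an independent and identically distributed (iid) environment. Adelman and Enriquez (2004) recover its moments from the histories of the visited sites. Likelihood methods are studied by Comets et al. (2014) in the ballistic case, by Falconnet et al. (2014) in the sub-ballistic case and by Comets et al. (2016) in the recurrent case. Diel and Lerasle (2018) give a nonparametric estimator for recurrent and transient walks.

The closest work is that of Rémillard and Vaillancourt (2019), who use the log-likelihood $L_{n,d}$ of $X_0,\dots,X_n$ maximized over $\mathcal P_d$. Their Theorem 1 assumes that $d_0=\operatorname{per}(\alpha)$ is finite and shows that $\mathcal L_d=\lim_n L_{n,d}/n$ is largest exactly at the multiples of $d_0$. They estimate $d_0$ by the first local maximum, a rule which can stop too early (Example 1 below). They also compute the limits for fixed positive recurrent environments, and for ballistic ones under an irreducibility condition when every power of $T$ is ergodic. In the ballistic case the limits coincide with those of a constant environment, so they do not rule out period one. Sub-ballistic and recurrent iid environments are examined there only by simulation.

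We replace $L_{n,d}$ by an unbiased estimator of the squared distance from $\alpha$ to $\mathcal P_d$, whose fluctuations are bounded in the same way for every environment. Section 2 contains the main result, Theorem 1, on strong consistency in all stationary environments. Section 3 deals with deciding whether a period exists at all, and Section 4 with non-stationary environments. Proofs are in Appendix A.

Several ideas are borrowed. The moment estimators of Diel and Lerasle (2018), which they control with McDiarmid's inequality, include symmetrized versions of the indicators (3) below. The kernel in (4) is of the type used to test homogeneity of binomial proportions; see Kania et al. (2025, Section 5.1). Testing with finitely many errors, and the role of countable unions of closed sets, go back to Cover (1973) and Dembo and Peres (1994); Nobel (2006) treats ergodic processes. A fourth-power criterion for signals with unknown signs in Gaussian noise appears in Lev et al. (2015, Theorem 1.2).

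## 2 Estimation of the least period

### 2.1 Distance to the periodic environments

For a side $s\in\{-1,1\}$ and integers $d,N\ge1$, set

$$D_d^s(N)=\min_{p\in\mathcal P_d}\sum_{x=0}^{N-1}\{\alpha(sx)-p(sx)\}^2.\tag{2}$$

To estimate (2) without bias we need two steps out of the same site. A transient walk may never return to a site, but after a step towards the origin it must return before it can go further out.

To use this, construct the walk from independent signs $\xi_{x,i}$, $x\in\mathbb Z$, $i\ge1$, with $\mathbb P^\alpha(\xi_{x,i}=1)=\alpha(x)$. The $i$-th departure from $x$ is the step $\xi_{x,i}$. For $x\ge0$, put

$$Y_x^s=\mathbb I\{\xi_{sx,1}=-s\},\qquad Z_x^s=\mathbb I\{\xi_{sx,1}=\xi_{sx,2}=-s\}.\tag{3}$$

Once the walk has reached $sN$, it has left each site $sx$ with $0\le x<N$ in direction $s$ at least once. The sequence $(\xi_{sx,i})_{i\ge1}$ has then been read at least up to its first entry equal to $s$, so $Y_x^s$ and $Z_x^s$ are known from the path.

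Let $C_j=\{0\le x<N:x\equiv j \bmod d\}$ for $0\le j<d$, and define

$$U_d^s(N)=\sum_{j:\,C_j\neq\emptyset}\frac1{|C_j|}\sum_{\substack{x,y\in C_j\\x<y}}\left(Z_x^s+Z_y^s-2Y_x^sY_y^s\right).\tag{4}$$

The next result is proven in A.1.

**Proposition 1** *For every environment $\alpha$ and all $s,d,N$, the statistic $U_d^s(N)$ has mean $D_d^s(N)$ under $\mathbb P^\alpha$, and*

$$\mathbb P^\alpha\left(|U_d^s(N)-D_d^s(N)|\ge u\right)\le2e^{-u^2/(2N)},\qquad u>0.\tag{5}$$

*Consequently, $\mathbb P^\alpha$ almost surely, for all large $N$,*

$$\max_{s}\,\sup_{d\ge1}\,|U_d^s(N)-D_d^s(N)|\le3\sqrt{N\log N}.\tag{6}$$

### 2.2 Consistency in stationary environments

For $n\ge1$, let $R_n=\max_{t\le n}|X_t|$, and let $s_n$ be the sign of $X_t$ at the first time $t$ with $|X_t|=R_n$. By irreducibility, $R_n\to\infty$ almost surely in every environment. Fix a function $k:\mathbb N\to\mathbb N$ tending to infinity, by default $k(N)=1+\lfloor\log N\rfloor$. The estimator is

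$$\hat d_n=\min\left\{d\le k(R_n):\ U_d^{s_n}(R_n)\le3\sqrt{R_n\log R_n}\right\},\tag{7}$$

with $\hat d_n=\infty$ if no $d$ qualifies.

For stationary $\mu$, let $\mathcal I_d$ be the $\sigma$-field of $T^d$-invariant sets, and put

$$\Delta_d=\frac1d\sum_{j=0}^{d-1}\operatorname{Var}\{\alpha(j)\mid\mathcal I_d\}.$$

The spectral measure $\nu=\nu_\mu$ on $\mathbb T=\mathbb R/\mathbb Z$ is defined by $\mathbb E\{\alpha(0)\alpha(x)\}=\int e^{2\pi ix\theta}\,\nu(d\theta)$. The following two results are proven in A.2 and A.3.

**Proposition 2** *Let $\mu$ be stationary. For $\mu$ almost every $\alpha$, every $d$ and both $s$, we have $D_d^s(N)/N\to\Delta_d(\alpha)$, and $\Delta_d(\alpha)=0$ if and only if $\alpha\in\mathcal P_d$. If $\mu$ is ergodic, then $\Delta_d=\nu\{\theta:d\theta\notin\mathbb Z\}$ almost surely.*

**Theorem 1** *Let $\mu$ be any stationary law on $(0,1)^{\mathbb Z}$. For $\mu$ almost every $\alpha$, the following hold $\mathbb P^\alpha$ almost surely.*

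*(a) For every $d$, $U_d^{s_n}(R_n)/R_n\to\Delta_d(\alpha)$. This limit is zero if $d$ is a period of $\alpha$ and positive otherwise.*

*(b) $\hat d_n\to\operatorname{per}(\alpha)$ in $\mathbb N\cup\{\infty\}$.*

*Both statements also hold for every fixed periodic $\alpha$, and then $\hat d_n=\operatorname{per}(\alpha)$ for all large $n$.*

**Remark 1** *If $\operatorname{per}(\alpha)=d_0<\infty$, then $\Delta_d$ depends only on $\gcd(d,d_0)$ and is smallest exactly at the multiples of $d_0$. This is the pattern found for $-\mathcal L_d$ by Rémillard and Vaillancourt (2019). If all powers of $T$ are ergodic, then $\Delta_d=\operatorname{Var}\{\alpha(0)\}$ for every $d$. The profile is then flat, as in their Corollary 1, but it is flat in every regime, and its height is zero only for a constant environment.*

**Remark 2** *Suppose that $d_0=\operatorname{per}(\alpha)\le k(N)$ and that $D_d^s(N)>6\sqrt{N\log N}$ for all $d<d_0$ and both $s$. By the union bound in A.1, $\hat d_n=d_0$ at the exit time from $(-N,N)$ with probability at least $1-4N^{-7/2}$.*

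**Example 1** *Take the environment of least period $4$ with values $(0.9,0.6,0.8,0.6)$ at the sites $1,2,3,4$. By Proposition 2 of Rémillard and Vaillancourt (2019), $\mathcal L_1=\mathcal L_3$. For $d=2$, the fitted probabilities converge to $0.6$ on even sites and to a number in $[0.8,0.9]$ on odd sites. Strict concavity of the entropy gives $\mathcal L_2>\mathcal L_1=\mathcal L_3$. Almost surely, the first local maximum of $L_{n,d}$ is therefore eventually at $d=2$, whereas $\hat d_n$ is eventually $4$.*

## 3 Deciding whether the environment is periodic

In a non-periodic stationary environment, Theorem 1 gives $\hat d_n\to\infty$. It is stronger to ask that $\hat d_n=\infty$ from some time on, for then $\mathbb I\{\hat d_n=\infty\}$ is a test of periodicity that makes finitely many errors.

Let $B\subset\mathbb T$ be a Borel set of irrationals, and let $\mathcal M_B$ be the set of ergodic laws with $\nu_\mu(B)>0$. By Proposition 2, these laws give no mass to periodic environments. Call $B$ *decidable* if there are tests $\phi_n=\phi_n(X_0,\dots,X_n)\in\{0,1\}$ such that

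$$\mathbb P^p(\phi_n=1)\to0\ \text{ for every periodic }p,\qquad\mathbb P_\mu(\phi_n=1)\to1\ \text{ for every }\mu\in\mathcal M_B.$$

Write $\|\theta\|$ for the distance from $\theta$ to $\mathbb Z$. An irrational $\theta$ is non-Liouville if there are $c,r>0$ with $\|d\theta\|\ge cd^{-r}$ for all $d\ge1$. Lebesgue almost every $\theta$ has this property. The next two results are proven in A.4 and A.5.

**Theorem 2** *The set $B$ is decidable if and only if it is contained in a countable union of compact sets of irrationals. In that case $k$ can be chosen so that, for every $\mu\in\mathcal M_B$, $\mathbb P_\mu$ almost surely $\hat d_n=\infty$ for all large $n$. If $B$ is the set of non-Liouville irrationals, the default $k$ is such a choice.*

**Corollary 1** *With the default $k$, almost surely $\hat d_n=\operatorname{per}(\alpha)$ for all large $n$ in each of the following cases:*

*(i) $\alpha$ is periodic;*

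*(ii) $\mu$ is ergodic, with positive variance and absolutely summable covariances, for example iid and non-degenerate;*

*(iii) $\mu$ is ergodic, with positive entropy;*

*(iv) $\alpha(x)=f(u+x\theta)$, where $u$ is uniform on $\mathbb T$, $\theta$ is a non-Liouville irrational, and $f:\mathbb T\to(0,1)$ is measurable and not almost everywhere constant.*

**Remark 3** *By Baire's theorem, the set of all irrationals is not a countable union of compact sets. Hence no test decides periodicity against all non-periodic ergodic laws, and the convergence to infinity in Theorem 1(b) cannot in general be improved to eventual equality. The proof uses only the environments $a+b\cos2\pi(u+x\theta)$ with $a,b$ fixed. The obstruction is thus present both for recurrent walks ($a=1/2$) and for ballistic ones ($a-b>1/2$).*

## 4 Behavior under non-stationary environments

A non-stationary environment may approach a periodic one far from the origin. We now determine how fast it may do so before its period can no longer be estimated.

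Let $\sigma=(\sigma_N)_{N\ge1}$ be nonincreasing with values in $(0,1]$. Let $\mathcal S_\sigma$ be the set of environments such that

$$\liminf_{N\to\infty}\frac{D_d^s(N)}{N\sigma_N^2}>0\quad\text{for both $s$ and every $d$ with }\alpha\notin\mathcal P_d.\tag{8}$$

By Proposition 2, $\mathcal S_\sigma$ contains almost every realization of every stationary law, and in particular every periodic environment.

### 4.1 Pooling the scales

Near the boundary, a single value of $N$ does not carry enough information, so we combine all of them. Put

$$V_M=\sum_{N=1}^M\sigma_N^4,\qquad S_d^s(M)=\sum_{N=1}^M\frac{\sigma_N^2}{N}\,U_d^s(N).$$

Suppose that $V_M\to\infty$. Let $M_j=\min\{M\ge0:V_M\ge j\}$ and $j_n=\lfloor V_{R_n}\rfloor$, so that $M_{j_n}\le R_n$. Define $\tilde d_n$ as in (7), with the additional requirement

$$S_d^{s_n}(M_{j_n})\le j_n^{3/4}.\tag{9}$$

### 4.2 The detection boundary

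Call $p\in\mathcal P_{d_0}$ transient if $\prod_{x=1}^{d_0}\{1-p(x)\}/p(x)\neq1$. This is the usual criterion for transience of the walk. The following two results are proven in A.6 and A.7.

**Proposition 3** *For each transient periodic $p$ there is $\eta>0$ with the following property. Let $0\le\epsilon_x\le\eta$ with $\sum_{x\in\mathbb Z}\epsilon_x^4<\infty$, and let $\mu$ be the law of $\alpha(x)=p(x)+\epsilon_x\zeta_x$, where the $\zeta_x$ are independent fair signs. Then $\mathbb P_\mu$ is absolutely continuous with respect to $\mathbb P^p$.*

**Theorem 3** *(a) If $\sum_N\sigma_N^4=\infty$, then for every $\alpha\in\mathcal S_\sigma$, $\tilde d_n\to\operatorname{per}(\alpha)$, $\mathbb P^\alpha$ almost surely.*

*(b) If $\sum_N\sigma_N^4<\infty$, then no estimator converges to $\operatorname{per}(\alpha)$ in $\mathbb P^\alpha$ probability for all $\alpha\in\mathcal S_\sigma$. More precisely, an estimator that is consistent at one transient periodic environment is inconsistent at some non-periodic $\alpha\in\mathcal S_\sigma$.*

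**Remark 4** *For $\sigma_N=N^{-\gamma}$, consistent estimation is possible exactly when $\gamma\le1/4$. Since $\tilde d_n\ge\hat d_n$, Theorem 1(b), Theorem 2 and Corollary 1 remain true for $\tilde d_n$. One estimator therefore has all the consistency properties obtained here.*

## 5 Conclusion

Two departures per site are enough to estimate the least period of any stationary environment, whatever the speed of the walk. Theorem 2 identifies the sets of irrational frequencies whose presence allows a test of periodicity with finitely many errors. Theorem 3 gives the exact rate of separation needed without stationarity.

Our error bounds are expressed through the distance $R_n$ reached by the walk. A slow walk makes many further visits to each site, which (4) ignores, and we make no claim of efficiency in terms of $n$.

## A Proofs of the main results

We use the inequality of McDiarmid (1989). If $F$ is a function of independent variables, and changing the $x$-th variable changes $F$ by at most $c_x$, then $F$ deviates from its mean by $u$ or more with probability at most $2\exp(-2u^2/\sum_xc_x^2)$.

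### A.1 Proof of Proposition 1

Fix $s$ and drop it from $Y$ and $Z$. Let $q_x=1-\alpha(x)$ if $s=1$, and $q_x=\alpha(-x)$ if $s=-1$. Under $\mathbb P^\alpha$, the pairs $(Y_x,Z_x)$, $x\ge0$, are independent, with means $(q_x,q_x^2)$. Thus $Z_x+Z_y-2Y_xY_y$ has mean $(q_x-q_y)^2=\{\alpha(sx)-\alpha(sy)\}^2$ for $x\ne y$.

For real numbers $(a_x)_{x\in C}$ with average $\bar a$,

$$\frac1{|C|}\sum_{x<y}(a_x-a_y)^2=\sum_{x}(a_x-\bar a)^2.$$

The minimum in (2) is attained by averaging $\alpha(sx)$ over each $C_j$. It follows that $U_d^s(N)$ has mean $D_d^s(N)$.

The pair $(Y_x,Z_x)$ takes the values $(0,0)$, $(1,0)$, $(1,1)$. Correspondingly, $Z_x-2Y_xY_y$ equals $0,0,1$ if $Y_y=0$, and $0,-2,-1$ if $Y_y=1$. A site $x\in C_j$ occurs in $|C_j|-1$ terms of (4), each of weight $1/|C_j|$. Therefore

$$\text{changing one pair }(Y_x,Z_x)\text{ changes }U_d^s(N)\text{ by at most }2.\tag{10}$$

McDiarmid's inequality gives (5).

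For $d\ge N$, both $U_d^s(N)$ and $D_d^s(N)$ vanish. A union bound over $d<N$ and $s$ shows that (6) fails with probability at most $4N\cdot N^{-9/2}=4N^{-7/2}$. The Borel–Cantelli lemma completes the proof.

### A.2 Proof of Proposition 2

For $j\in\mathbb Z$, let $m_j=\mathbb E\{\alpha(j)\mid\mathcal I_d\}$ and $v_j=\operatorname{Var}\{\alpha(j)\mid\mathcal I_d\}$. Since $T$ preserves $\mu$ and maps $\mathcal I_d$ onto itself, $m_j=m_0\circ T^j$ and $v_j=v_0\circ T^j$. In particular $m_{j+d}=m_j$ and $v_{j+d}=v_j$ almost surely.

Apply Birkhoff's theorem for $T^{sd}$ to $\alpha(sj)$ and $\alpha(sj)^2$. It shows that the empirical variance of $\{\alpha(sx):x\in C_j\}$ converges almost surely to $v_{sj}$. As $|C_j|/N\to1/d$ and $sj$ runs through all residues modulo $d$, we obtain $D_d^s(N)/N\to\Delta_d$.

If $\alpha\in\mathcal P_d$, then $D_d^s(N)=0$ for all $N$, so the limit is zero. Conversely, the event $A=\{\Delta_d=0\}$ belongs to $\mathcal I_d$. Hence, for every $j\in\mathbb Z$,

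$$\mathbb E[\mathbb I_A\{\alpha(j)-m_j\}^2]=\mathbb E(\mathbb I_Av_j)=0.$$

Almost surely on $A$, we then have $\alpha(j)=m_j=m_{j+d}=\alpha(j+d)$ for all $j$.

By the definition of $\nu$, there is a linear isometry $J:L^2(\nu)\to L^2(\mu)$ between the complex spaces such that

$$J(e^{2\pi ix\theta})=\alpha(x),\qquad J(e^{2\pi ix\theta}h)=(Jh)\circ T^x.\tag{11}$$

The mean ergodic theorem gives

$$m_0=\lim_{L\to\infty}J\Big(\frac1L\sum_{l=0}^{L-1}e^{2\pi ild\theta}\Big)=J\,\mathbb I\{d\theta\in\mathbb Z\}.$$

Thus $\mathbb E\Delta_d=\mathbb E\{\alpha(0)-m_0\}^2=\nu\{\theta:d\theta\notin\mathbb Z\}$. Finally $\Delta_d$ is $T$-invariant, so it equals its mean when $\mu$ is ergodic.

### A.3 Proof of Theorem 1

Take $\alpha$ satisfying the conclusions of Proposition 2, and work on the event where $R_n\to\infty$ and (6) holds for all large $N$. Both statements hold for both sides and along all integers $N$, so we may substitute $s=s_n$ and $N=R_n$. This proves (a).

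If $d$ is a period, then $D_d^s\equiv0$. By (6), $d$ qualifies in (7) for all large $n$. If $d$ is not a period, then $U_d^{s_n}(R_n)\sim\Delta_dR_n$ with $\Delta_d>0$, so $d$ fails to qualify for all large $n$. Only finitely many $d$ lie below any given bound, and (b) follows.

For a fixed periodic $\alpha$, take $\mu$ uniform on the finitely many shifts of $\alpha$. This law is ergodic and gives positive mass to $\alpha$.

### A.4 Proof of Theorem 2

*Sufficiency.* For a nonempty compact set $K$ of irrationals, let $\delta_d(K)=\min_{\theta\in K}\|d\theta\|>0$. Suppose that $\mu$ is ergodic, that $\nu(K)>0$, and that

$$\sum_{d\le k(N)}\frac{d^2}{\delta_d(K)^2}=O(\sqrt N).\tag{12}$$

We claim that, $\mu$ almost surely and for both $s$,

$$\liminf_{N\to\infty}\ \min_{d\le k(N)}\frac{D_d^s(N)}N\ge\nu(K).\tag{13}$$

The idea is to correlate $\alpha$ with its spectral component on $K$, which is almost orthogonal to all short periods at once.

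With $J$ as in (11), let $g=J\mathbb I_K$ and $g_x=g\circ T^x$. Then $\mathbb E\{\alpha(0)\bar g\}=\mathbb E|g|^2=\nu(K)$. By Birkhoff's theorem, almost surely,

$$\frac1N\sum_{x=0}^{N-1}\alpha(sx)\bar g_{sx}\to\nu(K),\qquad\frac1N\sum_{x=0}^{N-1}|g_{sx}|^2\to\nu(K).\tag{14}$$

Each $C_j$ is an arithmetic progression with difference $d$, so $|\sum_{x\in C_j}e^{2\pi isx\theta}|\le1/(2\|d\theta\|)$. Since $\nu(\mathbb T)\le1$, (11) gives

$$\mathbb E\Big|\sum_{x\in C_j}g_{sx}\Big|^2=\int_K\Big|\sum_{x\in C_j}e^{2\pi isx\theta}\Big|^2\nu(d\theta)\le\frac1{4\delta_d(K)^2}.$$

Set

$$W_N=\max_{d\le k(N)}\frac1N\sum_{j=0}^{d-1}\Big|\sum_{x\in C_j}g_{sx}\Big|.$$

Bound the maximum of the squares by their sum and apply Minkowski's inequality. By (12),

$$\mathbb EW_N^2\le\frac1{4N^2}\sum_{d\le k(N)}\frac{d^2}{\delta_d(K)^2}=O(N^{-3/2}).$$

This is summable, so $W_N\to0$ almost surely.

For every $d\le k(N)$ and every $p\in\mathcal P_d$, we have $|N^{-1}\sum_{x<N}p(sx)\bar g_{sx}|\le W_N$, because $p(sx)$ is constant on each $C_j$ and lies in $(0,1)$. Taking for $p$ a minimizer in (2), the Cauchy–Schwarz inequality yields

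$$\Big(\frac{D_d^s(N)}N\Big)^{1/2}\Big(\frac1N\sum_{x=0}^{N-1}|g_{sx}|^2\Big)^{1/2}\ge\Big|\frac1N\sum_{x=0}^{N-1}\alpha(sx)\bar g_{sx}\Big|-W_N.$$

The right side does not depend on $d$, so (14) proves (13). By (13) and (6), almost surely no $d$ qualifies in (7) when $n$ is large.

Now let $B\subset\bigcup_lK_l$, where the $K_l$ are compact sets of irrationals, which we may take nonempty and increasing. Every $\mu\in\mathcal M_B$ satisfies $\nu_\mu(K_l)>0$ for some $l$. It remains to choose one function $k$ for which (12) holds for every $K_l$. Put

$$\beta(m)=\sum_{d\le m}\frac{d^2}{\delta_d(K_m)^2},$$

so that $m\le\beta(m)<\infty$. Let $k(N)$ be the largest $m$ with $\beta(m)\le\sqrt N$, or $1$ if there is none. Then $k(N)\to\infty$. For fixed $l$ and large $N$ we have $K_l\subset K_{k(N)}$, so the sum in (12) for $K_l$ is at most $\beta(k(N))\le\sqrt N$.

Together with Theorem 1 for periodic environments, this shows that $\phi_n=\mathbb I\{\hat d_n=\infty\}$ almost surely makes finitely many errors under both hypotheses. Hence $B$ is decidable.

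The set of non-Liouville irrationals is the union of the compact sets

$$K_l=\{\theta:\|d\theta\|\ge l^{-1}d^{-l}\text{ for all }d\ge1\}.$$

For these, the sum in (12) is at most $l^2k(N)^{2l+3}$, which is $O(\sqrt N)$ for the default $k$.

*Necessity.* Fix $0<b<\min(a,1-a)$. For $\theta\in\mathbb T$, let $\mu_\theta$ be the law of $\alpha(x)=a+b\cos2\pi(u+x\theta)$, with $u$ uniform on $\mathbb T$. Suppose that tests $\phi_n$ show $B$ to be decidable, and put $w_n(\theta)=\mathbb P_{\mu_\theta}(\phi_n=1)$. The quenched probability of $\{\phi_n=1\}$ is a polynomial in finitely many $\alpha(x)$, so $w_n$ is continuous.

If $\theta$ is rational, every realization is periodic, and $w_n(\theta)\to0$ by dominated convergence. If $\theta\in B$, then $\mu_\theta$ is ergodic and its spectral measure has an atom of mass $b^2/4$ at $\theta$, so $w_n(\theta)\to1$. The compact sets $\bigcap_{n\ge m}\{w_n\ge1/2\}$, $m\ge1$, therefore contain no rational and cover $B$.

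### A.5 Proof of Corollary 1

Case (i) is part of Theorem 1. In the other cases it suffices, by Theorem 2, to check that $\nu$ charges the non-Liouville irrationals. This holds whenever $\nu$ has a nonzero absolutely continuous part, which settles (ii).

For (iii), let $\Pi$ be the Pinsker $\sigma$-field, the largest invariant $\sigma$-field of zero entropy. By the theorem of Rokhlin and Sinai (1961), an ergodic automorphism of positive entropy has Lebesgue spectrum on the orthogonal complement of $L^2(\Pi)$. If $\alpha(0)$ were $\Pi$-measurable, all coordinates would be, and the entropy would vanish. So $\alpha(0)-\mathbb E\{\alpha(0)\mid\Pi\}$ is nonzero and has an absolutely continuous spectral measure. Since $L^2(\Pi)$ and its complement are invariant, this measure is a summand of $\nu$.

In (iv), the law is ergodic and $\nu$ has mass $|\hat f(m)|^2$ at $m\theta$, for each $m\in\mathbb Z$. This mass is positive for some $m\ne0$, and $m\theta$ is then a non-Liouville irrational.

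### A.6 Proof of Proposition 3

Write $\rho_x=\{1-\alpha(x)\}/\alpha(x)$. After reflecting $\mathbb Z$ if necessary, assume that the product defining transience of $p\in\mathcal P_{d_0}$ is less than one. Choose $\eta,\kappa>0$ and $r<1$ so that every $\alpha$ with $\sup_x|\alpha(x)-p(x)|\le\eta$ satisfies

$$\kappa\le\alpha(x)\le1-\kappa,\qquad\rho_{x+1}\cdots\rho_{x+d_0}\le r,\qquad x\in\mathbb Z.$$

By the gambler's ruin formula, the probability of stepping right from $x$ and never returning is

$$\alpha(x)\Big/\Big(1+\sum_{j\ge1}\rho_{x+1}\cdots\rho_{x+j}\Big).$$

This is bounded below by a constant $c>0$, uniformly in $x$ and in such $\alpha$. The total number $\ell(x)$ of departures from $x$ thus satisfies $\mathbb P^\alpha\{\ell(x)>m\}\le(1-c)^m$. Consequently $\int\ell(x)^3\,d\mathbb P_\mu\le C$, with $C$ independent of $x$.

We now view the annealed walk as a reinforced walk, as in Enriquez and Sabot (2002). Suppose that $X_t=x$ and that the walk has left $x$ on $m$ earlier occasions, $m_+$ times to the right and $m_-$ times to the left. The likelihood of the path factorizes over sites. Hence the conditional log-odds of $\zeta_x=1$ given $X_0,\dots,X_t$ are

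$$\Lambda=m_+\log\frac{p(x)+\epsilon_x}{p(x)-\epsilon_x}+m_-\log\frac{1-p(x)-\epsilon_x}{1-p(x)+\epsilon_x},\qquad|\Lambda|\le\frac{2m\epsilon_x}\kappa.$$

The annealed conditional probability of a step to the right is $p(x)+\epsilon_x\tanh(\Lambda/2)$. It differs from $p(x)$ by at most $m\epsilon_x^2/\kappa$.

The relative entropy of a Bernoulli($y$) law with respect to a Bernoulli($z$) law is at most $(y-z)^2/\{z(1-z)\}$. The step just considered therefore contributes at most $m^2\epsilon_x^4/\kappa^4$.

Let $f_n$ be the density of $\mathbb P_\mu$ with respect to $\mathbb P^p$ on the $\sigma$-field generated by $X_0,\dots,X_n$. The chain rule for relative entropy gives

$$\int f_n\log f_n\,d\mathbb P^p\le\frac1{\kappa^4}\sum_{x\in\mathbb Z}\epsilon_x^4\int\sum_{m<\ell(x)}m^2\,d\mathbb P_\mu\le\frac C{\kappa^4}\sum_{x\in\mathbb Z}\epsilon_x^4<\infty.$$

The martingale $(f_n)$ is thus uniformly integrable under $\mathbb P^p$, and its limit is a density of $\mathbb P_\mu$.

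### A.7 Proof of Theorem 3

*(a)* The pair $(Y_x^s,Z_x^s)$ enters $U_d^s(N)$ only for $N>x$. By (10), changing it changes $S_d^s(M)$ by at most

$$c_x=2\sum_{N=x+1}^M\frac{\sigma_N^2}N.$$

Hardy's inequality (Hardy et al., 1952, Theorem 326) states that the operator $(a_i)\mapsto(N^{-1}\sum_{i\le N}a_i)_N$ has norm at most $2$ on $\ell^2$. Its adjoint, $(a_N)\mapsto(\sum_{N\ge i}a_N/N)_i$, has the same norm. It follows that $\sum_xc_x^2\le16V_M$.

Since $\sigma\le1$, we have $j\le V_{M_j}\le j+1$. By McDiarmid's inequality, $S_d^s(M_j)$ deviates from its mean by $j^{3/4}$ or more with probability at most $2\exp[-j^{3/2}/\{8(j+1)\}]$. This is summable in $j$. Almost surely, for each $d$ and $s$ and all large $j$,

$$\Big|S_d^s(M_j)-\sum_{N=1}^{M_j}\frac{\sigma_N^2}ND_d^s(N)\Big|\le j^{3/4}.\tag{15}$$

Note that $j_n\to\infty$. If $d$ is a period of $\alpha$, the sum in (15) vanishes, so $d$ eventually satisfies (9). By (6), it eventually qualifies in (7) as well.

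If $d$ is not a period, (8) provides $c>0$ and $N_0$ such that $D_d^s(N)\ge cN\sigma_N^2$ for $N>N_0$ and both $s$. The sum in (15) is then at least $c(j-N_0)$, so $d$ eventually violates (9). Hence $\tilde d_n\to\operatorname{per}(\alpha)$.

*(b)* Let $p$ be transient with least period $d_0$. Take $\mu$ as in Proposition 3, with $\epsilon_x=\eta\sigma_{|x|+1}$. We first show that $\mu$ almost every $\alpha$ is non-periodic and belongs to $\mathcal S_\sigma$.

Fix $d$ and $s$, and put $m=dd_0$. Every $q\in\mathcal P_d$ has period $m$, so

$$\sum_{x=0}^{N-m-1}\{\alpha(sx)-\alpha(sx+sm)\}^2\le4\sum_{x=0}^{N-1}\{\alpha(sx)-q(sx)\}^2.$$

The environment $p$ also has period $m$. When $\zeta_{sx}\ne\zeta_{sx+sm}$, the corresponding term on the left therefore equals $(\epsilon_{sx}+\epsilon_{sx+sm})^2\ge4\eta^2\sigma_N^2$. By the ergodic theorem, the proportion of such $x$ tends to $1/2$. Almost surely,

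$$\liminf_{N\to\infty}\frac{D_d^s(N)}{N\sigma_N^2}\ge\frac{\eta^2}2\quad\text{for all $d$ and $s$},$$

as required.

Finally, let $\bar d_n$ be any estimator with $\mathbb P^p(\bar d_n=d_0)\to1$. By Proposition 3, $\mathbb P_\mu(\bar d_n=d_0)\to1$. If $\bar d_n$ were consistent at every non-periodic $\alpha\in\mathcal S_\sigma$, we would have $\mathbb P^\alpha(\bar d_n=d_0)\to0$ for $\mu$ almost every $\alpha$. Dominated convergence would then give $\mathbb P_\mu(\bar d_n=d_0)\to0$, a contradiction.
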